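# On superlinear convergence for generalized equations without the semismooth* property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCD semismooth* Newton method converges superlinearly to solutions at which the mapping is SCD semismooth* and SCD regular. We weaken both assumptions. SCD regularity is replaced by metric subregularity, so that solutions need not be isolated. The semismooth* property is replaced by the requirement that a residual be nearly positively homogeneous about the solution at most scales. Under these assumptions, a randomized Newton-type method converges R-superlinearly with probability one. It uses no derivatives and at most $2(n+1)^2$ residual values per iteration. A lower bound shows that the homogeneity condition is sharp, even for methods which do use derivatives.

**Keywords.** Newton method, generalized equation, metric subregularity, semismoothness*, derivative-free method, lower complexity bound.

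**AMS Subject classification.** 65K15, 49J53, 90C33, 90C56.

## 1 Introduction

This paper deals with the local solution of the inclusion
$$0\in F(x),\tag{1}$$
where $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has a closed graph. The main instance is the generalized equation (GE)
$$0\in H(x):=f(x)+Q(x)\tag{2}$$
with $f$ of class $C^1$ and $\operatorname{gph}Q$ closed. Gfrerer and Outrata introduced the semismooth* Newton method for (1) in [5] and its SCD (subspace containing derivative) variant in [6]. Gfrerer, Mandlmayr, Outrata and Valdman [4] implemented the latter for (2) and applied it to contact problems with Coulomb friction. Their convergence result [4, Theorem 4.4] has two hypotheses: SCD regularity and the SCD semismooth* property.

The regularity hypothesis has been relaxed several times. Benko and Mehlitz [1] work with strong metric subregularity around the solution, and Roubal [12] gives a semilocal theory. Charisopoulos and Davis [2] need only an error bound. Their method requires generalized gradients that satisfy a semismoothness estimate uniformly along the solution set. Lee and Wright [8] admit Hölder error bounds for methods in which the multi-valued part is not linearized.

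Less is known about the second hypothesis. Kummer's example [7] shows that Newton's method may cycle without semismoothness. The scheme of Themelis and Patrinos [13] uses semidifferentiability, but assumes in addition a condition on the generated directions. The $n$-dimensional secant methods of Potra, Qi and Sun [10] concern semismooth equations of special composite forms.

We show that the relevant property involves no derivatives. Given a Lipschitz continuous residual $\varphi$ and a solution $z$, put
$$\omega_z(\rho):=\frac1\rho\max\big\{|\varphi(z+tu)-t\varphi(z+u)|\ \big|\ \|u\|\le\rho,\ t\in[0,1]\big\}.\tag{3}$$
Our main result, Theorem 4.4, gives superlinear convergence under metric subregularity whenever the limit $z$ of the iterates satisfies
$$\lim_{J\to\infty}\frac1J\sum_{j=j_0}^{J}\omega_z(2^{-j})=0.\tag{4}$$
Here $j_0$ is any sufficiently large integer. Condition (4) follows from the semismooth* property and also from directional differentiability, but it may hold when both fail. By Theorem 5.1, no weaker bound on $\omega_z$ permits superlinear convergence.

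Our Newton step adapts the bundle construction of [2], which is the closest earlier work. We replace its generalized gradients by difference quotients at random points and random scales. These are controlled by a square function estimate of the kind due to Dorronsoro [3]. A heavy-tailed choice of the scales makes it unnecessary to know $\omega_z$.

Section 2 collects the required notions, and Section 3 compares (4) with the hypotheses of [4]. The method is analyzed in Section 4. Section 5 contains the lower bound, and Section 6 treats the contact problem.

We write $\mathcal B_\rho(x)$ for the closed Euclidean ball, $e_1,\dots,e_n$ for the unit vectors, and $\mathbb P,\mathbb E$ for probability and expectation. A sequence $x^{(k)}\to x^*$ converges *R-superlinearly* if $\|x^{(k)}-x^*\|^{1/k}\to0$, and *Q-superlinearly* if $\|x^{(k+1)}-x^*\|=o(\|x^{(k)}-x^*\|)$.

## 2 Preliminaries

We use the tangent cone $T$, the limiting normal cone $N$ and geometric derivability as in [11]. Throughout, $\bar x$ is a solution of (1).

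**Definition 2.1.** $F$ is *metrically subregular* at $(\bar x,0)$ if there is $\kappa'$ with
$$\operatorname{dist}(x,F^{-1}(0))\le\kappa'\operatorname{dist}(0,F(x))\quad\text{for all $x$ near $\bar x$.}$$
It is *strongly* metrically subregular there if, in addition, $\bar x$ is an isolated solution.

Let $\mathcal O_F$ be the set of points of $\operatorname{gph}F$ at which the tangent cone is an $n$-dimensional subspace. For a subspace $L\subset\mathbb R^{2n}$ put $L^*:=\{(y^*,x^*)\mid(x^*,-y^*)\in L^\perp\}$. The collection $\mathcal S^*F(x,y)$ consists of all limits of subspaces $T_{\operatorname{gph}F}(x_k,y_k)^*$ with $\mathcal O_F\ni(x_k,y_k)\to(x,y)$.

**Definition 2.2** (cf. [4]).

1. $F$ is *semismooth\** at $(\bar x,0)$ if for every $\epsilon>0$ one has
$$|\langle x^*,x-\bar x\rangle-\langle y^*,y\rangle|\le\epsilon\|(x-\bar x,y)\|\,\|(x^*,y^*)\|\tag{5}$$
for all $(x,y)\in\operatorname{gph}F$ close enough to $(\bar x,0)$ and all $(x^*,-y^*)\in N_{\operatorname{gph}F}(x,y)$.
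2. Let $\mathcal S^*F$ be nonempty on $\operatorname{gph}F$ near $(\bar x,0)$. Then $F$ is *SCD semismooth\** at $(\bar x,0)$ if (5) is required only for $(y^*,x^*)\in L\in\mathcal S^*F(x,y)$. It is *SCD regular* around $(\bar x,0)$ if $(y^*,0)\in L\in\mathcal S^*F(\bar x,0)$ implies $y^*=0$.

By [4, Theorem 4.4], the two properties in item 2 ensure local Q-superlinear convergence of the SCD semismooth* Newton method.

They also imply strong metric subregularity. Indeed, by [4, Lemma 3.10 and Proposition 4.2], for $(x,y)\in\operatorname{gph}F$ near $(\bar x,0)$ there are uniformly bounded matrices $C$ with $\|x-\bar x-Cy\|\le\frac12\|(x-\bar x,y)\|$. Hence $\|x-\bar x\|\le(2\|C\|+1)\|y\|$.

## 3 On conic residuals

### 3.1 Basic properties

**Definition 3.1.** A Borel function $\varphi:\mathbb R^n\to[0,\infty)$ is a *residual* of $F$ at $\bar x$ if, on some neighborhood of $\bar x$, it is Lipschitz continuous, vanishes at the solutions of (1), and satisfies
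$$\operatorname{dist}(x,F^{-1}(0))\le\kappa\varphi(x)\tag{6}$$
for some $\kappa$. For a solution $z$ near $\bar x$, we call $\varphi$ *conic* at $z$ if $\omega_z(\rho)\to0$ as $\rho\downarrow0$, and *conic in the mean* at $z$ if (4) holds.

For small $\rho>0$, the function $(z,\rho)\mapsto\omega_z(\rho)$ is bounded and continuous, and $\rho\,\omega_z(\rho)$ is nondecreasing in $\rho$.

Each of the two approximation steps discussed in [4] leads to a residual. The projection onto the graph gives
$$\varphi_F(x):=\operatorname{dist}((x,0),\operatorname{gph}F).$$
The implementation in [4, Proposition 5.1] rests on the following assumption.

**(R)** $F=H$, and for some $\lambda>0$ the resolvent $(I+\lambda Q)^{-1}$ has a single-valued Lipschitz continuous localization $S$ around $\bar w:=\bar x-\lambda f(\bar x)$ for $\bar x$.

Under (R) we put
$$R(x):=x-S(x-\lambda f(x)),\qquad\varphi_\lambda(x):=\|R(x)\|$$
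on a small ball around $\bar x$, and $\varphi_\lambda:=1$ elsewhere.

**Lemma 3.2.** *If $F$ is metrically subregular at $(\bar x,0)$, then $\varphi_F$ and, under (R), $\varphi_\lambda$ are residuals of $F$ at $\bar x$.*

*Proof.* Only (6) needs an argument. If $(\hat x,\hat y)$ is a projection of $(x,0)$ onto $\operatorname{gph}F$, then
$$\operatorname{dist}(x,F^{-1}(0))\le\|x-\hat x\|+\kappa'\|\hat y\|\le(1+\kappa')\varphi_F(x).$$
For $\varphi_\lambda$, argue in the same way with $\hat x:=x-R(x)$ and $\hat y:=R(x)/\lambda+f(\hat x)-f(x)\in H(\hat x)$. ∎

### 3.2 Relation to the semismooth* property

**Proposition 3.3.**

1. *A residual which is directionally differentiable at $\bar x$ is conic at $\bar x$. This applies to $\varphi_F$ if $\operatorname{gph}F$ is geometrically derivable at $(\bar x,0)$.*
2. *If $F$ is semismooth\* at $(\bar x,0)$, then $\varphi_F$ is conic at $\bar x$.*
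3. *If (R) holds and $H$ is SCD semismooth\* at $(\bar x,0)$, then $\varphi_\lambda$ is conic at $\bar x$.*

*Proof.* 1. By Lipschitz continuity, $\varphi(\bar x+u)=\varphi'(\bar x;u)+o(\|u\|)$, and $\varphi'(\bar x;\cdot)$ is positively homogeneous. Under geometric derivability, the sets $(\operatorname{gph}F-(\bar x,0))/t$ converge as $t\downarrow0$. So do their distance functions [11, Corollary 4.7], and hence $\varphi_F'(\bar x;\cdot)$ exists.

For the other assertions we use an elementary fact. If $q$ is Lipschitz continuous on $[0,1]$ and $\|tq'(t)-q(t)\|\le ct$ almost everywhere, then integration of $(q(t)/t)'$ gives
$$\|q(t)-tq(1)\|\le c\,t\ln(1/t)\le c,\qquad0<t\le1.\tag{7}$$

2. Fix $\epsilon>0$, let $u$ be small, and put $q(t):=\varphi_F(\bar x+tu)$. Let $q$ be differentiable at $t\in(0,1)$. If $q(t)=0$, then $q'(t)=0$. Otherwise, let $\zeta$ be a projection of $(\bar x+tu,0)$ onto $\operatorname{gph}F$. Then $v:=((\bar x+tu,0)-\zeta)/q(t)$ is a unit vector in $N_{\operatorname{gph}F}(\zeta)$.

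The function $s\mapsto\|(\bar x+su,0)-\zeta\|$ majorizes $q$ and agrees with it at $t$, so $q'(t)=\langle v,(u,0)\rangle$. By (5),
$$|tq'(t)-q(t)|=|\langle v,\zeta-(\bar x,0)\rangle|\le2\epsilon t\|u\|.$$
Now (7) gives $\omega_{\bar x}(\rho)\le2\epsilon$ for small $\rho$.

3. Consider
$$P(w):=\big(S(w),\,f(S(w))+(w-S(w))/\lambda\big),\qquad\pi(x,y):=x+\lambda(y-f(x)).$$
The Lipschitz mapping $P$ parametrizes $\operatorname{gph}H$ near $(\bar x,0)=P(\bar w)$, and its inverse is a restriction of the $C^1$ mapping $\pi$.

Let $S$ be differentiable at $w$. Then $\nabla\pi(P(w))\nabla P(w)=I$, and the tangent cone to $\operatorname{gph}H$ at $P(w)$ is the range of $\nabla P(w)$. Thus $P(w)\in\mathcal O_H$, and (5) holds for all $(x^*,-y^*)$ orthogonal to this range. Consequently there is $v=v(w)$ with
$$P(w)-P(\bar w)=\nabla P(w)v+o(\|w-\bar w\|).$$
Multiplication by $\nabla\pi(P(w))$ gives $v=w-\bar w+o(\|w-\bar w\|)$. Therefore
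$$S(w)-\bar x=\nabla S(w)(w-\bar w)+o(\|w-\bar w\|).$$

By the theorems of Rademacher and Fubini, on almost every ray from $\bar w$ the mapping $S$ is differentiable at almost every point. Apply (7) to $q(t)=S(\bar w+td)-\bar x$ on these rays, and pass to all rays by continuity. This gives
$$S(\bar w+td)-\bar x-t\big(S(\bar w+d)-\bar x\big)=o(\|d\|)\quad\text{uniformly in }t\in[0,1].$$
Finally, $R(\bar x+u)=u+\bar x-S(\bar w+Du)+o(\|u\|)$ with $D:=I-\lambda\nabla f(\bar x)$. Hence $R(\bar x+tu)-tR(\bar x+u)=o(\|u\|)$ uniformly in $t$, and the assertion follows. ∎

The following examples show that (4) is strictly weaker than these sufficient conditions. The first is a variation on the idea of [7].

**Example 3.4.** Let $q$ be the convex function on $\mathbb R$ which equals $x^2/2$ at $0$ and for $|x|\ge1$, and interpolates $x^2/2$ linearly between consecutive nodes $\pm1/k$. Then $H(x):=x+\partial q(x)$ is maximal and strongly monotone.

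Let $m_k$ be the midpoint of $(\frac1{k+1},\frac1k)$. Near $\pm m_k$ we have $H(x)=x\pm m_k$. Hence the method of [4], with the admissible approximation step $(\hat x,\hat y)=(x,H(x))$, cycles between $m_k$ and $-m_k$ for every $k$.

On the other hand, $|y-x|\le x^2$ for $y\in\partial q(x)$. With $\lambda=\frac12$ this gives $R(x)=\frac23x+O(x^2)$, so $\omega_0(\rho)=O(\rho)$.

**Example 3.5.** Let $a(t):=\frac12\max\{0,1-\operatorname{dist}(t,\{4,9,16,\dots\})\}$ and
$$F(x):=x\big(2+a(-\log_2|x|)\big),\qquad F(0):=0.$$
This function is Lipschitz continuous and strongly monotone. It is neither directionally differentiable nor semismooth* at the origin. For $\varphi=|F|$ we have $\omega_0(2^{-j})\le2^{1-d_j}$, where $j+d_j$ is the first square not below $j$. The sum in (4) is therefore $O(\sqrt J)$.

## 4 On a Newton-type method for conic residuals

### 4.1 The approximation step

Given $y\in\mathbb R^n$, $r>0$ and $M\ge1$, draw independently $w$ uniformly from $\mathcal B_{r/M}(y)$ and $\tau$ uniformly from $[0,M]$. Put
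$$h:=\frac rMe^{-\tau},\qquad g:=\sum_{j=1}^n\frac{\varphi(w+he_j)-\varphi(w)}h\,e_j.\tag{8}$$
We call $g$ a *sampled slope* at $y$ with parameters $(r,M)$.

**Lemma 4.1.** *Let $\varphi$ be Lipschitz continuous with constant $\ell$ on $\mathcal B_{2r/M}(y)$, and fix $u$ with $\|u\|\le1$. Then $\Delta:=\langle g,u\rangle-(\varphi(w+hu)-\varphi(w))/h$ satisfies*
$$\mathbb E\Delta^2\le4^{n+1}\sqrt n\,\ell^2/M.$$

*Proof.* After translating, rescaling and subtracting a constant, we may assume $y=0$, $r/M=1$ and $\varphi(0)=0$. Only values on $\mathcal B_2(0)$ enter $\Delta$. By McShane's theorem, they extend to an $\ell$-Lipschitz function $\psi$ vanishing outside $\mathcal B_4(0)$.

Define $\Delta_h(w)$ for all $w\in\mathbb R^n$ and $h>0$ by using $\psi$ in place of $\varphi$. Its Fourier transform in $w$ is $m_h\hat\psi$, where
$$m_h(\xi)=\frac1h\Big(\sum_ju_j(e^{\mathrm ih\xi_j}-1)-(e^{\mathrm ih\langle u,\xi\rangle}-1)\Big).$$
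The first-order terms cancel, so $|m_h(\xi)|\le\min\{h\|\xi\|^2,\,4\sqrt n/h\}$. Splitting the integral where these two bounds agree, we get
$$\int_0^\infty|m_h(\xi)|^2\,\frac{dh}h\le4\sqrt n\,\|\xi\|^2.$$
By Plancherel's theorem,
$$\mathbb E\Delta^2\le\frac1{M\operatorname{vol}\mathcal B_1(0)}\int_0^\infty\!\!\int_{\mathbb R^n}\Delta_h(w)^2\,dw\,\frac{dh}h\le\frac{4\sqrt n}{M\operatorname{vol}\mathcal B_1(0)}\int_{\mathbb R^n}\|\nabla\psi\|^2.$$
The last integral is at most $\ell^24^n\operatorname{vol}\mathcal B_1(0)$. ∎

The next estimate takes the place of (5).

**Lemma 4.2.** *Let $K,\ell\ge1$ and $\varphi(z)=0$, let $\varphi$ be $\ell$-Lipschitz on $\mathcal B_{4Kr}(z)$, and let $\|y-z\|\le2Kr$. Then $\|g\|\le\ell\sqrt n$ and*
$$|\varphi(y)-\langle g,y-z\rangle|\le r\big(X+6K^2e^{2M}\omega_z(3Kr)\big),$$
*where the random variable $X\ge0$ satisfies $\mathbb EX^2\le C_1/M$ with $C_1=C_1(n,\ell,K)$.*

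*Proof.* The bound on $g$ is clear. Put $u:=(z-y)/(2Kr)$ and $s:=h/(2Kr)\in(0,1)$. Then $\|w-z\|\le3Kr$ and
$$w+hu=z+(1-s)(w-z)+s(w-y).$$
By (3),
$$|\varphi(w+hu)-(1-s)\varphi(w)|\le s\ell r/M+3Kr\,\omega_z(3Kr).$$
Since $|\varphi(w)-\varphi(y)|\le\ell r/M$, it follows that
$$\Big|\frac{\varphi(w+hu)-\varphi(w)}s+\varphi(y)\Big|\le\frac{2\ell r}M+\frac{3Kr}s\,\omega_z(3Kr).$$
The quotient on the left equals $\langle g,z-y\rangle-2Kr\Delta$, and $1/s=2KMe^\tau\le2Ke^{2M}$. Take $X:=2K|\Delta|+2\ell/M$ and use Lemma 4.1. ∎

### 4.2 The Newton step

Let $r:=\varphi(x)>0$ and $M\ge1$. A *sweep* from $x$ with parameter $M$ starts with $y_0:=x$ and $V_0:=\{0\}$. For $i=0,\dots,n-1$ it proceeds as follows.

- Draw a new sampled slope $g_i$ at $y_i$ with parameters $(r,M)$, and let $v_i$ be its orthogonal projection onto $V_i^\perp$.
- If $v_i=0$, end the sweep. Otherwise put
$$y_{i+1}:=y_i-\frac{\varphi(y_i)}{\|v_i\|^2}v_i,\qquad V_{i+1}:=V_i+\mathbb Rv_i.$$

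Thus $y_{i+1}$ solves the linearized equations $\varphi(y_j)+\langle g_j,y-y_j\rangle=0$ for all $j\le i$. The deterministic part of the next proof follows the rank argument of [2].

**Proposition 4.3.** *Put $\nu:=1/(8n+8)$. For all $K,\ell\ge1$ there is $C=C(n,\ell,K)$ with the following property. Assume that $\varphi(z)=0$, that $\|x-z\|\le Kr$, that $\varphi$ is $\ell$-Lipschitz on $\mathcal B_{4Kr}(z)$, and that*
$$Ce^{3M}\omega_z(3Kr)\le1.\tag{9}$$
*Then, with probability at least $1-CM^{-3/4}$, the sweep contains a point $y$ with*
$$\|y-x\|\le3Kr\quad\text{and}\quad\varphi(y)\le M^{-\nu}r.$$

*Proof.* Put $G:=\ell\sqrt n$, $\theta:=M^{-\nu}$ and
$$\delta:=\frac\theta2\Big(\frac\theta{3GK}\Big)^n=\frac{M^{-1/8}}{2(3GK)^n}.$$
If $C\ge24K^2(3GK)^n$, then (9) gives $6K^2e^{2M}\omega_z(3Kr)\le\delta/2$. Apply Lemma 4.2 and Chebyshev's inequality at each stage, conditionally on the preceding stages. Outside an event of probability at most $4nC_1/(M\delta^2)$, every slope drawn in the sweep satisfies
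$$\|y_i-z\|\le2Kr\ \Longrightarrow\ \|g_i\|\le G\ \text{ and }\ |\varphi(y_i)-\langle g_i,y_i-z\rangle|\le\delta r.\tag{10}$$
For $C$ large enough, this probability is at most $CM^{-3/4}$.

Assume (10). It suffices to find a point of the sweep in $\mathcal B_{2Kr}(z)$ with residual at most $\theta r$. Suppose that there is none. Decompose $(y_i-z)/r=a_i+b_i$ with $a_i\in V_i$ and $b_i\in V_i^\perp$. Since $y_i-x\in V_i$, we have $\|b_i\|\le K$. We show by induction, for $i=0,\dots,n$, that $y_i$ is generated, that $\dim V_i=i$, and that
$$\delta_i:=\delta+G\|a_i\|\le\delta(3GK/\theta)^i\le\theta/2.\tag{11}$$

This holds for $i=0$. Let it hold for some $i<n$. Then $\|y_i-z\|\le2Kr$, and so $\varphi(y_i)>\theta r$. As $\langle g_i,b_i\rangle=\langle v_i,b_i\rangle$, (10) gives
$$|\varphi(y_i)/r-\langle v_i,b_i\rangle|\le\delta_i.$$
Hence $\langle v_i,b_i\rangle>\theta/2$ and $\|v_i\|>\theta/(2K)$. In particular, $y_{i+1}$ is generated and $\dim V_{i+1}=i+1$. Moreover,
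$$a_{i+1}=a_i+\frac{\langle v_i,b_i\rangle-\varphi(y_i)/r}{\|v_i\|^2}\,v_i.$$
Therefore $\delta_{i+1}\le(1+2GK/\theta)\delta_i\le3GK\delta_i/\theta$, which completes the induction.

For $i=n$ we have $b_n=0$. By (11), $y_n\in\mathcal B_{2Kr}(z)$ and $\varphi(y_n)\le\ell r\|a_n\|\le\theta r/2$. This is a contradiction. ∎

### 4.3 The algorithm and its convergence

We consider two rules for the parameters. Neither involves any constant of the problem.

- **Rule A.** $K_k:=1+E_k$ and $M_k:=\exp(1/U_k)$, where $E_k$ is standard exponential and $U_k$ is uniform on $(0,1)$.
- **Rule B.** $K_k:=\ln(k+3)$ and $M_k:=(k+1)^{3/4}$.

Every draw uses new, independent randomness.

**Algorithm 1.**

1. Take $x^{(0)}$ and put $k:=0$.
2. Put $r_k:=\varphi(x^{(k)})$, and stop if $r_k=0$. Otherwise determine $K_k$ and $M_k$.
3. **Trial points.** Perform two sweeps from $x^{(k)}$ with parameter $M_k$, and draw $\xi_k$ uniformly from $\mathcal B_{K_k}(0)$. The trial points are the points of both sweeps and $x^{(k)}+r_k\xi_k$.
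4. **Selection.** A trial point $y$ is *admissible* if
$$\varphi(y)\le r_k/2\quad\text{and}\quad\|y-x^{(k)}\|\le\min\{K_kr_k,\sqrt{r_k}\}.$$
Let $x^{(k+1)}$ be the first admissible point of least residual. If no point is admissible, put $x^{(k+1)}:=x^{(k)}$.
5. Increase $k$ by one and return to Step 2.

An iteration needs at most $2(n+1)^2$ values of $\varphi$ and $O(n^3)$ further operations.

**Theorem 4.4.** *Let $\varphi$ be a residual of $F$ at $\bar x$. For instance, let $F$ be metrically subregular at $(\bar x,0)$, and let $\varphi=\varphi_F$ or, under (R), $\varphi=\varphi_\lambda$. Then, for every $x^{(0)}$ in some neighborhood of $\bar x$, the following statements hold with probability one.*

1. *With Rule A, Algorithm 1 stops at a solution of (1) or converges at least R-linearly to a solution $x^*$. In the latter case, if $\varphi$ is conic in the mean at $x^*$, then*
$$\lim_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}=0.$$
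2. *Assume that $\omega_z(\rho)=O(\rho^\gamma)$ for some $\gamma>0$, uniformly over the solutions $z$ near $\bar x$. With Rule B, Algorithm 1 stops at a solution or converges Q-superlinearly to a solution $x^*$, with*
$$\|x^{(k+1)}-x^*\|\le k^{-\nu/2}\|x^{(k)}-x^*\|\quad\text{for all large }k.$$

*Proof.* **Step 1: localization.** Choose $\bar\rho>0$ and $\ell,\kappa\ge1$ such that the properties in Definition 3.1 hold on $\mathcal B_{3\bar\rho}(\bar x)$, with Lipschitz constant $\ell$. Put $Z:=F^{-1}(0)\cap\mathcal B_{2\bar\rho}(\bar x)$. Then $Z$ is compact, and $\operatorname{dist}(x,Z)\le\kappa\varphi(x)$ on $\mathcal B_{\bar\rho}(\bar x)$. For statement 2, take $\bar\rho$ so small that its hypothesis holds on $Z$.

Let $x^{(0)}$ be so close to $\bar x$ that
$$\|x^{(0)}-\bar x\|+4\sqrt{r_0}\le\bar\rho,\qquad(\kappa+1)^2r_0\le1.$$
Every move at least halves the residual and has length at most $\sqrt{r_k}$. Hence the iterates stay in $\mathcal B_{\bar\rho}(\bar x)$, and an infinite run has a limit $x^*$ with
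$$\|x^{(k)}-x^*\|\le4\sqrt{r_k}.\tag{12}$$
Put $t_k:=-\log_2r_k\ge0$, and let $\mathcal F_k$ be the $\sigma$-field generated by the draws before iteration $k$. Statements about limits of the iterates refer to infinite runs.

**Step 2: the random trial point.** Let $z_k$ be the lexicographically smallest projection of $x^{(k)}$ onto $Z$, and put $b_k:=(z_k-x^{(k)})/r_k$. Then $\|b_k\|\le\kappa$. After a stop, we continue to generate $K_k,\xi_k$ and put $b_k:=0$. Let $\beta_k$ be the indicator of the event
$$K_k\ge\kappa+1,\qquad\|\xi_k-b_k\|\le1/(2\ell).$$
If $\beta_k=1$, then $x^{(k)}+r_k\xi_k$ is admissible. Thus
$$t_{k+1}\ge t_k+\beta_k.\tag{13}$$
Given $\mathcal F_k$ and $K_k$, the probability that $\beta_k=1$ equals $(2\ell K_k)^{-n}$ if $K_k\ge\kappa+1$, and zero otherwise. Hence the pairs $(K_k,\beta_k)$, $k\ge0$, are independent.

In Steps 3–5 we use Rule A. The pairs are then also identically distributed, with $p:=\mathbb P(\beta_k=1)>0$. By (12), (13) and the law of large numbers, almost surely $x^*\in Z$ and the convergence is R-linear.

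**Step 3: the distance to the limit.** By (13) and the selection rule,
$$\|x^{(k)}-x^*\|\le r_kY_k,\qquad Y_k:=\sum_{m\ge0}K_{k+m}\,2^{-(\beta_k+\dots+\beta_{k+m-1})}.$$
The sequence $(Y_k)$ is stationary and ergodic, with $\mathbb EY_k=2\sum_m(1-p/2)^m=4/p$. Put $K:=8/p$, and fix an integer $m_0$ with $(1-p)^{m_0}\le\frac14$.

Let $\mathcal I$ be the set of indices $k$ such that $Y_k\le K$ and at least one of $\beta_k,\dots,\beta_{k+m_0-1}$ equals one. By Markov's inequality, $\mathbb P(k\in\mathcal I)\ge\frac14$. Birkhoff's ergodic theorem gives, almost surely,
$$|\mathcal I\cap[0,k)|\ge k/4-o(k).\tag{14}$$

**Step 4: the gain at good indices.** Take $C=C(n,\ell,K)$ from Proposition 4.3. Choose $M_*\ge1$ with $CM_*^{-3/4}\le\frac12$ and $M_*^{-\nu}\le\frac12$, and fix an integer $\Lambda>M_*$.

Call $k$ *good* if $0<3Kr_k\le\sqrt{r_k}$ and there is some $z\in Z$ with
$$\|x^{(k)}-z\|\le Kr_k,\qquad Ce^{3\Lambda}\omega_z(3Kr_k)\le1.$$
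By the compactness of $Z$ and the continuity of $\omega$, this is a Borel condition on $x^{(k)}$. It does not refer to $x^*$, so it is $\mathcal F_k$-measurable. It also implies $4Kr_k\le\bar\rho$, so $\varphi$ is $\ell$-Lipschitz on $\mathcal B_{4Kr_k}(z)$.

Suppose that $k$ is good, $K_k\ge3K$ and $M_*\le M_k\le\Lambda$. By Proposition 4.3, with conditional probability at least $\frac12$ there is an admissible point with residual at most $M_k^{-\nu}r_k$.

Put $W_k:=\min\{t_{k+1}-t_k,\log_2\Lambda\}$, and $W_k:=0$ once the algorithm has stopped. For good $k$ we obtain
$$\mathbb E[W_k\mid\mathcal F_k]\ge\Gamma_\Lambda:=\frac\nu2\,\mathbb P(K_0\ge3K)\;\mathbb E\big[\mathbf 1_{\{M_*\le M_0\le\Lambda\}}\log_2M_0\big].$$
Let $N_k$ be the number of good indices below $k$. The strong law for bounded martingale differences gives, almost surely,
$$t_k\ge\sum_{i<k}W_i\ge\Gamma_\Lambda N_k-o(k).\tag{15}$$
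Since $\mathbb E\ln M_0=\int_0^1du/u=\infty$, we have $\Gamma_\Lambda\to\infty$ as $\Lambda\to\infty$.

**Step 5: counting the good indices.** Consider an infinite run for which $r_k\to0$, (14) holds, and (15) holds for all integers $\Lambda>M_*$. This excludes only a null set. Suppose that $\varphi$ is conic in the mean at the limit $x^*$ of this run, and fix $\Lambda$. By (4), the set
$$\mathcal J:=\{j\ge j_0\mid2Ce^{3\Lambda}\omega_{x^*}(2^{-j})>1\}$$
has density zero.

Define the integer $j(i)$ by $2^{-j(i)-1}<3Kr_i\le2^{-j(i)}$. It is nondecreasing in $i$, tends to infinity, and satisfies $j(i)\le t_i$. Since $\rho\,\omega_{x^*}(\rho)$ is nondecreasing,
$$\omega_{x^*}(3Kr_i)\le2\omega_{x^*}(2^{-j(i)}).$$
Hence every large $i\in\mathcal I$ with $j(i)\notin\mathcal J$ is good, with $z=x^*$.

For $i\in\mathcal I$, (13) gives $j(i+m_0)>j(i)$. So each value of $j(\cdot)$ is taken by at most $m_0$ elements of $\mathcal I$. It follows that
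$$N_k\ge|\mathcal I\cap[0,k)|-m_0\,|\mathcal J\cap[0,t_k]|-O(1)\ge k/4-o(k)-o(t_k).$$
Together with (15), this yields $\liminf_kt_k/k\ge\Gamma_\Lambda/4$. Letting $\Lambda\to\infty$, we obtain $t_k/k\to\infty$. Statement 1 now follows from (12).

**Step 6: Rule B.** The $\beta_k$ are independent, and $\sum_{i<k}\mathbb E\beta_i$ is of order $k/(\ln k)^n$. By Hoeffding's inequality, the Borel–Cantelli lemma and (13), almost surely $t_k\ge k^{7/8}$ for all large $k$. In particular, $x^*\in Z$.

Apply Proposition 4.3 with $K:=\kappa$ and $z:=z_k$. For $k$ beyond a deterministic threshold, we have $3K\le K_k$ and $M_k^{-\nu}\le\frac12$. Beyond such a threshold, the inequality $t_k\ge k^{7/8}$ also implies (9) and $3Kr_k\le\sqrt{r_k}$, because $M_k=o(k^{7/8})$. The two sweeps are conditionally independent, so
$$\mathbb P\big(k^{7/8}\le t_k<\infty,\ r_{k+1}>M_k^{-\nu}r_k\big)\le C^2M_k^{-3/2}=C^2(k+1)^{-9/8}.$$
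These bounds are summable. Hence, almost surely, $r_{k+1}\le(k+1)^{-3\nu/4}r_k$ for all large $k$. Consequently,
$$\|x^{(k+1)}-x^*\|\le\sum_{i>k}K_ir_i=O\big(k^{-3\nu/4}\ln k\big)\,r_k.$$
Since $r_k\le\ell\|x^{(k)}-x^*\|$, statement 2 follows. ∎

If $\bar x$ is an isolated solution, then $x^*=\bar x$ for nearby starting points, and both hypotheses on $\omega$ concern only $\bar x$. By Section 2 and Proposition 3.3, statement 1 therefore applies under the hypotheses of [4, Theorem 4.4] whenever (R) holds or $F$ is semismooth*. It also applies to Examples 3.4 and 3.5, and statement 2 applies to Example 3.4.

**Remark 4.5.** The proof remains valid if Step 3 contains further trial points that depend measurably on the past. This covers the remaining cases of [4, Theorem 4.4]. Under its hypotheses, use Rule B and add the SCD semismooth* Newton iterate $y$ as a trial point. By [4, Proposition 4.3], $\|y-\bar x\|=o(\|x^{(k)}-\bar x\|)$. For $x^{(0)}$ near $\bar x$, the point $y$ is thus admissible as soon as $K_k\ge2\kappa$. Then $r_{k+1}\le\varphi(y)=o(r_k)$, and every infinite run converges Q-superlinearly.

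**Remark 4.6.** In statement 1, a Q-superlinear sequence can be computed without further evaluations. Put
$$s_k:=\sum_{i<k}\sqrt{t_i/(i+1)},\qquad\tilde x^{(k)}:=x^{(k)}+2^{-s_k}e_1.$$
As $t_k/k\to\infty$, we have $s_{k+1}-s_k\to\infty$ and $s_k\le2\sqrt{kt_k}=o(t_k)$. By (12), $2^{s_k}\|\tilde x^{(k)}-x^*\|\to1$, so $\tilde x^{(k)}\to x^*$ Q-superlinearly. These points are eventually less accurate than $x^{(k)}$. They only show that (4) suffices for either notion of superlinear convergence.

## 5 On the sharpness of the assumptions

Let $\varepsilon=(\varepsilon_j)_{j\ge0}$ be a bounded nonnegative sequence such that $2^{-j}\varepsilon_j$ is nonincreasing. Every sequence $\omega_z(2^{-j})$ arising from a Lipschitz function has these properties.

Let $\mathcal C(\varepsilon)$ be the class of functions $F:\mathbb R\to\mathbb R$ with difference quotients in $[\frac34,\frac54]$ such that $\varphi=|F|$ satisfies $\omega_{\bar x}(2^{-j})\le\varepsilon_j$ for all $j$, where $\bar x$ is the zero of $F$. These functions are strongly metrically regular, and hence SCD regular.

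A *query* at $x$ returns the germ of $F$ at $x$, and thus its value and all its generalized derivatives. A *method* is a measurable, possibly randomized rule that generates queries and iterates from the starting point and the earlier answers, with a fixed bound on the number of queries per iteration. A method that stops repeats its last iterate.

**Theorem 5.1.** *The following statements are equivalent.*

1. $\frac1J\sum_{j\le J}\varepsilon_j\to0$ *as* $J\to\infty$.
2. *There is a method which, for every $F\in\mathcal C(\varepsilon)$ and every starting point in some neighborhood of its zero $\bar x$, converges R-superlinearly to $\bar x$ with positive probability.*

*Proof.* The first statement implies the second by Theorem 4.4. For the converse we hide binary digits in nested intervals, a standard device for lower bounds, cf. [9].

Suppose that statement 1 fails. Then $\{j\mid\varepsilon_j\ge\delta\}$ has positive upper density for some $\delta\in(0,1]$. Put $a:=\delta/4$. Passing to a residue class with a large modulus, we find $j_1<j_2<\dots$ such that, with $\rho_m:=2^{-j_m}$,
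$$\varepsilon_{j_m}\ge\delta,\qquad6\rho_{m+1}<a\rho_m,\qquad\liminf_{m\to\infty}j_m/m<\infty.$$

**Step 1: a family in $\mathcal C(\varepsilon)$.** Let $b(t):=\min\{1,\max\{0,3-|t|\}\}$. For $\sigma\in\{0,1\}^{\mathbb N}$ put
$$c_m:=a\sum_{i=1}^m\sigma_i\rho_i,\qquad\bar x:=\lim_mc_m,\qquad I_m:=[c_m-3\rho_{m+1},\,c_m+3\rho_{m+1}],$$
$$F_\sigma(x):=x-a\sum_{m\ge1}\sigma_m\rho_m\,b\Big(\frac{x-c_{m-1}}{\rho_m}\Big).$$
The $m$-th summand vanishes outside $I_{m-1}$ and is constant on $[c_{m-1}-2\rho_m,c_{m-1}+2\rho_m]\supset I_m$. The summands therefore vary on disjoint sets, and $F_\sigma-\mathrm{id}$ is $a$-Lipschitz.

Since $|\bar x-c_{m-1}|\le\rho_m$, the $m$-th term of
$$F_\sigma(\bar x+u)-u=a\sum_m\sigma_m\rho_m\Big(1-b\Big(\frac{\bar x+u-c_{m-1}}{\rho_m}\Big)\Big)$$
vanishes for $|u|\le\rho_m$. In particular, $F_\sigma(\bar x)=0$. If $|u|\le2^{-j}$ and $m$ is the first index with $j_m>j$, then
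$$|F_\sigma(\bar x+u)-u|\le2a\rho_m\le\tfrac12\varepsilon_{j_m}2^{-j_m}\le\tfrac12\varepsilon_j2^{-j}.$$
Hence $\omega_{\bar x}(2^{-j})\le\varepsilon_j$, and $F_\sigma\in\mathcal C(\varepsilon)$.

The intervals $I_m$ are nested, and those belonging to different words $\sigma_1\dots\sigma_m$ are disjoint. If $x\notin I_m$, then the germ of $F_\sigma$ at $x$ depends only on $\sigma_1,\dots,\sigma_m$, and $|x-\bar x|\ge\rho_{m+1}$.

**Step 2: the information in a query.** Let the $\sigma_m$ be independent fair bits. Fix a deterministic method and a starting point. We may assume that each iteration makes exactly $N$ queries, the last one at the new iterate. Let $D_k$ be the least $m\ge0$ such that none of the first $k$ queries lies in $I_m$.

By induction over the queries, the event $\{D_k=d\}$ and, on this event, the next query point are determined by $\sigma_1,\dots,\sigma_d$. This point lies in $I_{d+s}$ for at most one choice of $\sigma_{d+1},\dots,\sigma_{d+s}$. Thus
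$$\mathbb P(D_{k+1}>d+s\mid D_k=d)\le2^{-s},\qquad s\ge0,$$
and so $\mathbb ED_k\le2k$.

**Step 3: conclusion.** Choose $c$ and $m_i\to\infty$ with $j_{m_i+1}\le cm_i$. For an integer $q>2$ put $k_i:=\lfloor m_i/(qN)\rfloor$. By Markov's inequality, $D_{Nk_i}\le m_i$ with probability at least $1-2/q$. In that case
$$|x^{(k_i)}-\bar x|\ge2^{-cm_i}\ge2^{-cqN(k_i+1)}.$$
By the reverse Fatou lemma, this happens for infinitely many $i$ with probability at least $1-2/q$. As $q$ is arbitrary, $\limsup_k|x^{(k)}-\bar x|^{1/k}>0$ for almost every $\sigma$.

For a randomized method, apply this to each value of its random seed. Fubini's theorem yields one $\sigma$ for which R-superlinear convergence has probability zero from every rational starting point. Hence statement 2 fails. ∎

**Remark 5.2.** Metric subregularity cannot be replaced by a Hölder version. Take $\varepsilon_j\equiv1$ and $\alpha>0$. The locally Lipschitz functions $F_\sigma|F_\sigma|^\alpha$ satisfy $\omega_{\bar x}(\rho)=O(\rho^\alpha)$ and an error bound with exponent $1/(1+\alpha)$. Their germs carry the same information as those of $F_\sigma$, so no method converges superlinearly for all of them.

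## 6 Application to the discrete contact problem with Coulomb friction

In [4, Section 6], the contact problem is written as $0\in H(u)=Au-l+Q(u)$, where $A$ is the stiffness matrix. By [4, Proposition 6.4] and the formulas in its proof, the resolvent of $Q$ is single-valued, Lipschitz continuous and semialgebraic. A value of $\varphi_\lambda$ costs one product with $A$ and one explicit formula per node.

**Corollary 6.1.** *Let the friction coefficient be arbitrary, and let $H$ be metrically subregular at $(\bar u,0)$. Apply Algorithm 1 to $\varphi_\lambda$, starting near $\bar u$. With Rule A, it almost surely stops at a solution or converges R-superlinearly to one. If $\bar u$ is an isolated solution, the same holds with Rule B and Q-superlinear convergence.*

*Proof.* Let $z$ be a solution. For each direction $d$, the quotient $\varphi_\lambda(z+td)/t$ is a bounded semialgebraic function of $t$, so it has a limit as $t\downarrow0$. By Proposition 3.3(1), $\omega_z(\rho)\to0$. Since $\omega_z$ is semialgebraic, its Puiseux expansion gives $\omega_z(\rho)=O(\rho^\gamma)$ for some $\gamma>0$. Now apply Theorem 4.4. ∎

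## 7 Conclusion

Local superlinear convergence with bounded work per iteration requires neither the semismooth* property nor SCD regularity. Metric subregularity and condition (4) at the limit suffice, and (4) is the weakest bound on $\omega$ for which this is true.

The results are asymptotic and assume exact values of the residual. The constants in the proofs grow at least exponentially with $n$, and the increments in (8) can be extremely small. We therefore make no claim that Algorithm 1 competes in practice with the method of [4] on problems where that method applies.
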